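# Sliced Residuals Identify the Markov Blanket for Almost Every Gaussian Design on a Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract** Sufficient dimension association (SDA) selects variables by averaging the nodewise residual of each Gaussian predictor within slices of the response. Its justification rests on a coverage condition, which can fail. We ask whether correlation among the predictors can take the place of that condition. We fix an arbitrary conditional law of the response and let the precision matrix of the centered predictors range over a connected graph. We determine exactly which dependence SDA misses for every such matrix; all other dependence of the slice label is detected for almost every matrix. For an analytic regression function that is not even, with additive Gaussian noise, three slices generically identify the whole Markov blanket, whatever the structural dimension. For a general response, the number of residual moments needed generically at a vertex is one more than the number of components left by deleting it. When all variances are fixed at one, no fixed number of moments suffices. Even then, for almost every design, independence of the response and a residual is equivalent to conditional independence. Finally, for weak random couplings on graphs of bounded degree and a fixed continuous model, we show that the size of the signal is governed by a shortest pairing of active vertices, with constants free of the dimension.

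## 1 Introduction

High-dimensional studies often aim to find the Markov blanket of a response $Y$, the set of predictors $X_i$ on which $Y$ still depends given the remaining predictors $X_{-i}$. Without a regression model, this is a conditional independence problem with thousands of conditioning variables. Reducing it to a problem about two scalars is therefore attractive.

Ye, Rakshe and Liang (2024) propose such a reduction for Gaussian predictors with a sparse precision matrix. Let $Z_i$ be the residual of $X_i$ on $X_{-i}$. Their sufficient dimension association (SDA) is the covariance between $Z_i$ and the indicator of a slice of $Y$, a coordinatewise form of sliced inverse regression (Li, 1991). They show that SDA identifies the blanket under a *coverage condition*: with more slices than the structural dimension, the sliced inverse regression directions span the central subspace.

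First inverse moments can miss symmetric dependence, which led to second-moment methods (Cook and Weisberg, 1991; Li and Wang, 2007). Jiang and Liu (2014) and Yu, Dong and Zhu (2016) use sliced second moments of residuals for variable selection. These methods also need a nondegeneracy assumption on the regression, since any prescribed number of inverse moments can be uninformative (Damian et al., 2024). In this literature, correlation among the predictors is mainly a nuisance.

This article asks what that correlation does *for* SDA. We fix the conditional law of $Y$ given $X$, and we vary the precision matrix over a given graph. For connected graphs we obtain four answers.

1. SDA generically detects dependence through the odd part of the slice probabilities, apart from one explicit exception at cut vertices (Theorem 1). For a broad class of additive noise models, three slices identify the blanket (Corollary 1).
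2. If deleting vertex $i$ leaves $c_i$ components, then $c_i+1$ sliced moments of $Z_i$ generically suffice for every sliced response, and $c_i$ do not (Theorem 2).
3. For every response and almost every *standardized* design, $Y\perp Z_i$ is equivalent to $Y\perp X_i\mid X_{-i}$ (Theorem 3).
4. For random couplings of small size $\rho$, bounded degree and a fixed continuous model, the signal is $\rho^\tau e^{O_P(\tau+1)}$, where $\tau$ is the length of a shortest pairing in the graph (Theorem 4).

The closest earlier work is the smoothed analysis of learning, from which we take the idea of fixing the target and perturbing the design. Kalai, Samorodnitsky and Teng (2009) perturb the means of independent bits. Cornacchia, Mikulincer and Mossel (2025) show that a random mean shift makes Gaussian single-index models easy to learn. Chandrasekaran and Klivans (2025) perturb the external field of a Markov random field. These perturbations break the sign symmetry of the design. Here that symmetry is kept, and in Theorem 3 every marginal distribution is kept as well.

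Correlation that is aligned with the target is also known to help (Daniely and Malach, 2020; Mousavi-Hosseini et al., 2023); we assume no alignment. Our statements resemble generic faithfulness theorems (Meek, 1995), but those also perturb the mechanism generating the response. Lee, Krishnamoorthy and Piatkowski (2026) instead relax faithfulness and search over sets of variables.

Section 2 gives the identification results, and Section 3 treats signal strength and selection. Section 4 works through examples, and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2 Identification Without Coverage

### 2.1 Assumptions and notations

Let $G$ be a graph on $\{1,\dots,p\}$, $p\ge2$, with edge set $E$. Let $\mathcal P(G)$ be the set of positive definite matrices $\Theta$ with $\theta_{jl}=0$ for distinct nonadjacent $j,l$. It is an open convex subset of $\mathbb R^{p+|E|}$, and "almost every" refers to Lebesgue measure. We assume the following.

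**(A1)** $X\sim N(0,\Theta^{-1})$ with $\Theta\in\mathcal P(G)$, and the conditional law of the real response $Y$ given $X$ does not vary with $\Theta$.

**(A2)** $G$ is connected.

A function is *free of* $x_i$ if it agrees almost everywhere with a function of $x_{-i}$. The Markov blanket $\mathcal A$ is the set of $i$ such that $P(Y\in J\mid X=x)$ is not free of $x_i$ for some Borel set $J$. It does not depend on $\Theta$, and $i\notin\mathcal A$ means $Y\perp X_i\mid X_{-i}$.

For slices $\mathcal J_1,\dots,\mathcal J_H$ partitioning the line, put
$$F_h(x)=P(Y\in\mathcal J_h\mid X=x),\qquad F_h^{\pm}(x)=\tfrac12\{F_h(x)\pm F_h(-x)\}.$$
Let $\mathcal A_{\mathcal H}\subset\mathcal A$ be the blanket of the slice label, the set of $i$ such that some $F_h$ is not free of $x_i$. By a monotone class argument, each $i\in\mathcal A$ is witnessed by a half-line. Thus $\mathcal A_{\mathcal H}=\mathcal A$ for interval slices whose cut points include a suitable set of at most $|\mathcal A|$ numbers.

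The nodewise residual is $Z_i=(\Theta X)_i/\theta_{ii}=X_i-\zeta_i^\top X_{-i}$. Define
$$\nu^{(k)}_{hi}=\operatorname{Cov}\{Z_i^k,\ I(Y\in\mathcal J_h)\},\qquad k\ge1 .$$
The SDA is $\nu_{hi}^{(1)}$. Since $Z_i\perp X_{-i}$, all these covariances vanish for $i\notin\mathcal A_{\mathcal H}$, and $Y\perp Z_i$ for $i\notin\mathcal A$. Our subject is the converse.

Two restrictions are unavoidable. First, the converse cannot hold for all responses at one $\Theta$. For $j\neq i$, the response $\operatorname{sgn}(Z_iX_j)$ has $i\in\mathcal A$ and is independent of $Z_i$. The exceptional null sets below therefore depend on the response.

Second, (A2) is necessary. Suppose $i$ and $j$ lie in different components, and $Y$ is binary with $P(Y=1\mid X)=\Phi(X_iX_j)$, where $\Phi$ is the normal distribution function. Reversing all signs in the component of $j$ shows that $Y\perp Z_i$ for every $\Theta\in\mathcal P(G)$.

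### 2.2 What SDA detects

Let $c_i$ be the number of components of $G-i$. For a function $\beta$ of $x_{-i}$, let $\bar\beta$ be its average over the $2^{c_i}$ maps that multiply each of these components by a sign.

**Theorem 1.** *Assume (A1) and (A2). Then $\nu^{(1)}_{hi}=0$ for all $\Theta\in\mathcal P(G)$ if and only if, almost everywhere,*
$$F_h^-(x)=\alpha(x_{-i})+\operatorname{sgn}(x_i)\,\beta(x_{-i})\quad\text{for some }\alpha,\beta\text{ with }\bar\beta=0. \tag{1}$$
*Otherwise $\nu^{(1)}_{hi}\ne0$ for almost every $\Theta\in\mathcal P(G)$. If $F_h$ is continuous or $c_i=1$, then (1) holds exactly when $F_h^-$ is free of $x_i$.*

The odd part of a slice probability can carry much more information than the odd part of the regression function.

**Corollary 1.** *Assume (A1) and (A2). Let $Y=f(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has a positive, strictly log-concave density. Let $f$ be continuous with $f(x)\ne f(-x)$ almost everywhere. For any fixed slicing into $H\ge3$ nondegenerate intervals and almost every $\Theta\in\mathcal P(G)$,*
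$$\mathcal A=\{i:\ \nu^{(1)}_{hi}\neq0\text{ for some }h\}.$$

*Proof.* Let $\Psi$ be the distribution function of $\epsilon$. For two cut points $a_1<a_2$, set $c(u)=(\Psi(a_1-u),\Psi(a_2-u))$. If every $\nu^{(1)}_{hi}$ vanishes identically in $\Theta$, Theorem 1 shows that $c(f(x))-c(f(-x))$ is free of $x_i$.

The ratio $\Psi'(a_2-u)/\Psi'(a_1-u)$ is strictly monotone. Hence $c$ traces the graph of a function $\psi$ with strictly monotone derivative. For $d\ne0$, the map $s\mapsto\psi(s+d)-\psi(s)$ is then injective, so $c(u)-c(v)$ determines $(u,v)$ whenever $u\neq v$. It follows that $f$ is free of $x_i$, and $i\notin\mathcal A$. For $i\in\mathcal A$, some $\nu_{hi}^{(1)}$ is therefore nonzero almost everywhere. ∎

For real analytic $f$ this gives a dichotomy. If $f$ is even, SDA finds nothing. If $f$ is not even, SDA generically finds every active variable.

Three slices are needed. Take standard normal noise, one cut at zero, and $\Phi(f(x))=1/2+(\sin x_1+\cos x_2)/5$. Then both $F_h^-$ are free of $x_2$.

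### 2.3 Higher residual moments

**Theorem 2.** *Assume (A1) and (A2).*

*(a) For almost every $\Theta\in\mathcal P(G)$,*
$$\mathcal A_{\mathcal H}=\{i:\ \nu^{(k)}_{hi}\ne0\text{ for some }h\text{ and some }k\le c_i+1\}.$$

*(b) If all $F_h$ are continuous, $c_i+1$ can be replaced by $2$.*

*(c) For each $i$ there is a binary response with $i\in\mathcal A$ such that $\nu^{(k)}_{hi}=0$ for all $h$, all $k\le c_i$ and all $\Theta\in\mathcal P(G)$.*

Thus sliced means and variances of the residuals generically suffice for every sliced response precisely when $G$ is connected and has no cut vertex.

### 2.4 Standardized predictors

The preceding results allow the variances to move. This freedom disappears when the predictors are standardized, or converted to normal scores under a Gaussian copula. Let
$$\mathcal R(G)=\{\Theta\in\mathcal P(G):(\Theta^{-1})_{jj}=1\text{ for all }j\}.$$
The $|E|$ partial correlations parametrize $\mathcal R(G)$ analytically and range over an open convex set. "Almost every" now refers to these parameters.

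On a tree there are only $p-1$ parameters, while the response involves an arbitrary function of $p$ variables. The family is also incomplete, because its marginals are fixed. The reduction to the pair $(Y,Z_i)$ nevertheless remains valid.

**Theorem 3.** *Assume (A1) and (A2).*

*(a) For almost every $\Theta\in\mathcal R(G)$ and every $i$,*
$$Y\perp Z_i\iff Y\perp X_i\mid X_{-i}.$$

*(b) If $F_h$ is not free of $x_i$, then $\operatorname{Cov}\{e^{tZ_i},I(Y\in\mathcal J_h)\}\neq0$ for almost every $(t,\Theta)\in\mathbb R\times\mathcal R(G)$.*

*(c) For every $K$ and $i$ there is a binary response with smooth conditional probabilities and $i\in\mathcal A$ such that $\nu_{hi}^{(k)}=0$ for all $h$, all $k\le K$ and all $\Theta\in\mathcal R(G)$.*

The use of one generic exponential weight in (b) follows Bierens (1990). The main work is to show that the covariance cannot vanish identically.

The boundedness that slicing provides is essential. On the path $1-2-3$, let $Y=X_1X_3\cos X_2$. Since $\mathrm E\{X_2^2\cos(X_2+t)\}=0$ for all $t$, identity (6) below gives $\mathrm E(Y\mid Z_2)=0$ throughout $\mathcal R(G)$. So (b) fails if the slice indicator is replaced by $Y$ itself.

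We can also describe what first-order SDA misses under standardization when the active variables are well connected. Let $\gamma$ be standard Gaussian measure and $\mathrm{He}_m$ the monic Hermite polynomials. Let $\mathbf e_i$ be the $i$th unit vector, and put $\hat F(n)=\int F\prod_j\mathrm{He}_{n_j}(x_j)\,d\gamma$.

**Proposition 1.** *Assume (A1), and let $F_h$ depend only on $x_B$, where $i\in B$. Suppose that $B$ is a clique, or that one component of $G-B$ contains a neighbor of every vertex of $B$. Then $\nu^{(1)}_{hi}$ vanishes on all of $\mathcal R(G)$ if and only if $\hat F_h(n+\mathbf e_i)=0$ for every $n\in\mathbb N_0^B$ such that $\sum_jn_j$ is even and $2\max_jn_j\le\sum_jn_j$. Otherwise it is nonzero almost everywhere on $\mathcal R(G)$.*

## 3 Signal Strength and Variable Selection

### 3.1 Theoretical properties

A nonzero association is useful only if it is not too small. We measure it under two further conditions.

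**(A3)** $G$ has maximum degree at most $\Delta$, and $\Theta=D-tW$. Here $D$ is diagonal with entries uniform on $[1,2]$. The symmetric matrix $W$ is supported on the edges, and each $W_e$ lies in $[-1,1]$ with density at most one. The scalar $t$ is uniform on $[0,\rho]$, where $0<\rho\le1/(6\Delta)$. All these variables are independent.

**(A4)** $F_h(x)=F_h^0(x_B)$ for fixed continuous functions $F_h^0$ on $\mathbb R^s$, where $B$ is any ordered set of $s$ vertices.

Write $F_h=\sum_{S\subset B}F_{h,S}$, where $F_{h,S}$ is odd in each coordinate of $S$ and even in the others. For a vertex set $T$ of even size, let $\ell(T)$ be the least total graph distance of a partition of $T$ into pairs, with $\ell(\emptyset)=0$. This is also the least size of a *$T$-join*, an edge set whose vertices of odd degree are exactly $T$ (Edmonds and Johnson, 1973). For $i\in B$ define
$$\begin{aligned}\tau^{(1)}_{hi}&=\min\{\ell(S\triangle\{i\}):|S|\text{ odd},\ F_{h,S}\text{ not free of }x_i\},\\ \tau^{(2)}_{hi}&=\min\{\ell(S):|S|\text{ even},\ F_{h,S}\text{ not free of }x_i\},\end{aligned}$$
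with $\min\emptyset=\infty$.

**Theorem 4.** *Assume (A1)–(A4). Let $i\in B$, $k\in\{1,2\}$ and $\tau=\tau^{(k)}_{hi}$. If $\tau=\infty$, then $\nu^{(k)}_{hi}=0$. Otherwise*
$$|\nu^{(k)}_{hi}|\le C(3\Delta\rho)^\tau\qquad\text{and}\qquad \mathrm E\,\Big|\log|\nu_{hi}^{(k)}|-\tau\log\rho\Big|\le C(\tau+1), \tag{2}$$
*where the expectation is over $\Theta$. The constant $C$ depends only on $F_h^0$ and $\Delta$. It does not otherwise depend on $p$, $G$, $\rho$ or the position of $B$.*

### 3.2 Selection with estimated residuals

Suppose that, given $\Theta$, we have $n$ independent observations of $(X,Y)$ and estimates $\hat\zeta_i$ from an independent sample. Let $\hat\nu^{(k)}_{hi}$ be the sample covariance of $(X_i-\hat\zeta_i^\top X_{-i})^k$ and $I(Y\in\mathcal J_h)$. Put
$$\lambda_n=\sqrt{\log p/n},\qquad \tau^*=\max_{i\in\mathcal A_{\mathcal H}}\ \min_{h,\,k\le2}\tau^{(k)}_{hi},$$
with $\tau^*=0$ if $\mathcal A_{\mathcal H}$ is empty. This is finite, because $F_h$ is free of $x_i$ whenever all $F_{h,S}$ are.

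**Corollary 2.** *Assume (A1)–(A4), and let $0<\eta<1/3$. Suppose that $\max_i\|\hat\zeta_i-\zeta_i\|_2\le C_0\lambda_n$ with probability at least $1-\eta$. There are constants $C_1=C_1(C_0,H,\eta)$ and $C_2$, the latter depending also on $\Delta$ and the $F_h^0$, such that*
$$n\ge C_2^{\tau^*+1}\rho^{-2\tau^*}\log p$$
*implies $\{i:\max_{h,\,k\le2}|\hat\nu^{(k)}_{hi}|>C_1\lambda_n\}=\mathcal A_{\mathcal H}$ with probability at least $1-3\eta$ over $\Theta$ and the data.*

The assumption on $\hat\zeta_i$ is the usual nodewise LASSO rate at bounded degree and bounded spectrum (Bickel, Ritov and Tsybakov, 2009).

A tree contains a $T$-join for each even subset $T$ of its vertices. If $B$ is connected, then $\tau^*\le s-1$, and $O(\log p)$ observations suffice for fixed $\rho$. In general $\tau^*\le\lfloor s/2\rfloor\operatorname{diam}(G)$. On graphs of logarithmic diameter, a sample size polynomial in $p$ therefore suffices wherever the active variables lie.

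## 4 Examples

*The four models of Ye, Rakshe and Liang.* Their simulations use Gaussian noise and the regression functions
$$b^\top x,\qquad \sin(b^\top x)e^{b^\top x},\qquad \frac{3b_1^\top x}{0.5+(1.5b_2^\top x)^2},\qquad \sum_{k=1}^5(0\vee b_k^\top x).$$
The differences $f(x)-f(-x)$ are $2b^\top x$, $2\sin(b^\top x)\cosh(b^\top x)$, $2f(x)$ and $\sum_kb_k^\top x$. With their coefficients, all are nonzero almost everywhere. Corollary 1 thus applies on any connected graph.

Coverage does not explain all of these cases. In the third model, SDA vanishes on the support of $b_2$ when the predictors are independent. In the fourth, the five slices used there give at most four directions, while the structural dimension is five.

*A quadratic term.* Let $Y=X_1+X_2^2+\epsilon$ with Gaussian noise, and take a half-line as the slice. Then $\tau^{(1)}_{h2}=\operatorname{dist}(1,2)$ and $\tau^{(2)}_{h2}=0$. SDA detects $X_2$ through its correlation with $X_1$, whereas the second moment detects it directly.

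*A pure interaction.* Let $Y$ be binary with $P(Y=1\mid X)=\Phi(X_1X_2X_3)$. For independent predictors, $Y$ is independent of each $Z_i$. Under (A2) and (A3), $\tau_{h1}^{(1)}=\operatorname{dist}(2,3)$. The exponent for $X_1$ is set by the distance between the other two active variables, wherever vertex 1 lies.

## 5 Discussion

On a connected graph, identification of the Markov blanket by sliced residuals can rest on genericity of the design in place of coverage. Our results have three limits.

*Independent mechanisms.* The conditional law of the response must be fixed before $\Theta$ is drawn. A response tuned to the precision matrix can hide a variable, as Section 2.1 shows.

*Standardized designs.* Theorem 3 is qualitative. Theorem 4 uses a random diagonal, and we have not proved an analogue on $\mathcal R(G)$.

*Inference.* Corollary 2 concerns selection by thresholding, with constants that depend on the response. We make no claim about minimax optimality, or about the calibration of tests based on estimated residuals.

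# Appendix

## A Proofs

### A.1 Preliminaries

Write $F=F_h$ and $w_\Theta(x)=\exp(-x^\top\Theta x/2)$. With derivatives in the sense of distributions, set
$$M_k(\Theta)=\langle\partial_i^kF,w_\Theta\rangle=\int F\,(-\partial_i)^kw_\Theta\,dx .$$
Rodrigues' formula gives
$$(-\partial_i)^kw_\Theta=\theta_{ii}^{k/2}\,\mathrm{He}_k\big((\Theta x)_i/\sqrt{\theta_{ii}}\big)\,w_\Theta .\tag{3}$$
Hence $\nu^{(1)}_{hi},\dots,\nu^{(K)}_{hi}$ all vanish at $\Theta$ if and only if $M_1,\dots,M_K$ do. Moreover,
$$\theta_{ii}^k\,\nu_{hi}^{(k)}=M_k(\Theta)\Big/\int w_\Theta\,dx,\qquad k=1,2.\tag{4}$$

For a tempered distribution $\phi$, the pairing $\langle\phi,w_\Theta\rangle$ is holomorphic on the complex symmetric matrices with positive definite real part. A real analytic function on a connected open set is either identically zero or nonzero almost everywhere. We therefore only have to decide identical vanishing. We write $\iota=\sqrt{-1}$.

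The first lemma adapts the classical completeness of exponential families to distributions. Let $\Omega$ be the set of points with no zero coordinate.

**Lemma 1.** *Let $\Gamma$ be any graph, and let $\phi$ be a tempered distribution with $\langle\phi,w_\Theta\rangle=0$ for all $\Theta\in\mathcal P(\Gamma)$. Then the average of $\phi$ over sign changes of the components of $\Gamma$ vanishes on $\Omega$.*

*Proof.* Let $\sigma(x)$ list all $x_j^2$ and all products $x_jx_l$ along edges. By analytic continuation, $\phi$ annihilates $e^{-|x|^2/2+\iota\omega^\top\sigma(x)}$ for every real vector $\omega$. The Schwartz seminorms of these functions grow polynomially in $\omega$. By Fourier inversion, $\phi$ annihilates $e^{-|x|^2/2}\chi(\sigma(x))$ for every $\chi\in C_c^\infty$.

Let $O$ be the open set of vectors $v$ with positive vertex entries and nonzero edge entries. Define a smooth map $x(v)$ on $O$ as follows. Put $|x_j|=\sqrt{v_j}$, make one root in each component positive, and propagate signs along a spanning forest using the edge entries. For $x\in\Omega$, the point $x(\sigma(x))$ differs from $x$ only by sign changes of components.

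Let $\psi\in C_c^\infty(\Omega)$ be invariant under those changes. Choose $\kappa\in C_c^\infty(O)$ equal to one on $\sigma(\operatorname{supp}\psi)$, and put $\chi(v)=\kappa(v)\psi(x(v))e^{|x(v)|^2/2}$. Then $\psi=e^{-|x|^2/2}\chi\circ\sigma$, so $\langle\phi,\psi\rangle=0$. ∎

We also use an elementary observation.

**(∗)** If $F$ is bounded and $\partial_i^kF=0$ on $\Omega$, then $F=\alpha(x_{-i})+\operatorname{sgn}(x_i)\beta(x_{-i})$ almost everywhere. If $F$ is also continuous, then $\beta=0$.

Indeed, in each orthant $F$ is a polynomial in $x_i$, and a polynomial bounded on a half-line is constant.

### A.2 Proofs of Theorems 1 and 2

For a function of the form in (∗), integrating over $x_i$ and using (3) gives
$$M_k(\Theta)=2\int\beta(x_{-i})\ \pi_{k-1}\Big(\sum_{j\ne i}\theta_{ij}x_j\Big)\,w_{\Theta_{-i,-i}}(x_{-i})\,dx_{-i},\tag{5}$$
where $\pi_{k-1}$ is a monic polynomial of degree $k-1$ whose coefficients depend on $\theta_{ii}$. Any matrix in $\mathcal P(G-i)$, together with any weights on the edges at $i$, extends to a member of $\mathcal P(G)$ by taking $\theta_{ii}$ large.

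*Theorem 1.* Since $\partial_iw_\Theta$ is odd, only $F^-$ contributes to $M_1$. Suppose $M_1\equiv0$. Lemma 1 for the connected graph $G$ shows that the even part of $\partial_iF$, namely $\partial_iF^-$, vanishes on $\Omega$. So $F^-$ has the form in (∗). Formula (5) with $k=1$ and Lemma 1 for $G-i$ then give $\bar\beta=0$. Conversely, (1) and (5) give $M_1\equiv0$.

If $F$ is continuous, then $\beta=0$. If $c_i=1$, note that $\beta$ is even because $F^-$ is odd, so $\beta=\bar\beta=0$. ∎

*Theorem 2.* Suppose $M_1\equiv M_2\equiv0$. Lemma 1 gives $\partial_iF^-=\partial_i^2F^+=0$ on $\Omega$. Thus $F$ itself has the form in (∗). If $F$ is continuous, it is free of $x_i$, which proves (b).

Now suppose $M_k\equiv0$ for all $k\le c_i+1$. By (5) and induction on $r$,
$$\int\beta\,\Big(\sum_{j\neq i}\theta_{ij}x_j\Big)^rw_{\Theta'}\,dx_{-i}=0,\qquad 0\le r\le c_i,\quad\Theta'\in\mathcal P(G-i).$$
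The edge weights $\theta_{ij}$ are arbitrary. Hence the power may be replaced by any monomial of degree at most $c_i$ in the neighbors of $i$.

Choose a neighbor $j_q$ of $i$ in the $q$th component of $G-i$. Write $\beta=\sum_S\beta_S$, where $\beta_S$ changes sign under reversal of the components in $S$ and is invariant under reversal of the others. The average of $\beta\prod_{q\in S}x_{j_q}$ over all reversals is $\beta_S\prod_{q\in S}x_{j_q}$. By Lemma 1, every $\beta_S$ is zero. Hence $F$ is free of $x_i$, which proves (a).

For (c), take $Y=\operatorname{sgn}(X_i\prod_qX_{j_q})$. When $k\le c_i$, each monomial in (5) has degree below $c_i$, so it omits some component. Reversing that component shows that its integral is zero. ∎

### A.3 Proof of Theorem 3

Choose a spanning tree of $G$, root it at $i$, and let $j^*$ be the parent of $j\ne i$. For $r\in(-1,1)^{p-1}$ and independent standard normal variables $\xi_j$, put
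$$X_i=\xi_i,\qquad X_j=r_jX_{j^*}+\sqrt{1-r_j^2}\,\xi_j .$$
These designs belong to $\mathcal R(G)$. By Mehler's formula, the density with respect to $\gamma$ has Taylor expansion
$$\sum_n\frac{r^n}{n!}\prod_{j\ne i}\mathrm{He}_{n_j}(x_j)\,\mathrm{He}_{n_j}(x_{j^*}).$$
Expectations of bounded functions are analytic in $r$, and they may be differentiated under the integral.

For a multi-index $n$ and a set $N$ of non-root vertices, put
$$Q_j=\prod_{l:\,l^*=j}\mathrm{He}_{n_l},\qquad P_{n,N}=\prod_{j\in N}\mathrm{He}_{n_j}(x_j)Q_j(x_j),\qquad q_n(z)=\int Q_i(u+z)\,d\gamma(u).$$
Write $P_n$ when $N$ consists of all non-root vertices. The product in Mehler's formula is then $Q_i(x_i)P_n(x_{-i})$. Each $Q_j$ is monic and has only real zeros. Functions in the next two lemmas may be complex valued.

**Lemma 2.** *Suppose $N$ contains the children of each of its members. If $v$ is a bounded function of $x_N$ and $\int vP_{n,N}\,d\gamma=0$ for all $n$, then $v=0$ almost everywhere.*

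*Proof.* We induct on $|N|$, the empty case being trivial. Choose $j\in N$ whose parent is outside $N$. The index $n_j$ occurs in $P_{n,N}$ only through $\mathrm{He}_{n_j}(x_j)$. By completeness of the Hermite polynomials,
$$Q_j(x_j)\int vP_{n,N\setminus j}\,d\gamma(x_{N\setminus j})=0$$
for almost every $x_j$, simultaneously for all $n$. Divide by $Q_j(x_j)$ and apply the induction hypothesis to $v(x_j,\cdot)$. ∎

**Lemma 3.** *Let $\omega\neq0$ be real and let $v$ be a bounded function of $x_{-i}$. If $q_n(\iota\omega)\int vP_n\,d\gamma=0$ for all $n$, then $v=0$ almost everywhere.*

*Proof.* We have $\int e^{\iota\omega u}Q_i(u)\,d\gamma(u)=e^{-\omega^2/2}q_n(\iota\omega)$. The hypothesis is therefore equivalent to
$$\mathrm E\{e^{\iota\omega X_i}v(X_{-i})\}=0\quad\text{for all }r.$$
We induct on the size of the tree. For a single vertex, $v$ is a constant and the claim is clear.

Otherwise choose a child $j$ of $i$. Fix all indices except $m=n_j$, and write $Q_i=\mathrm{He}_mL$, where $L$ is monic of degree $d$. The addition formula for Hermite polynomials and Gaussian integration by parts give, at $z=\iota\omega$,
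$$q_n(z)=z^m\sum_{a=0}^d\binom ma z^{-a}\int L^{(a)}(u+z)\,d\gamma(u).$$
The sum is a polynomial in $m$ of degree $d$, with leading coefficient $z^{-d}$. So $q_n(\iota\omega)=0$ for at most $d$ values of $m$.

Let $N$ be the set of vertices other than $i$ and $j$, and put $b(x_j)=\int vP_{n,N}\,d\gamma(x_N)$. This function is bounded. Neither $b$ nor $Q_j$ depends on $m$, and
$$\int vP_n\,d\gamma=\int\mathrm{He}_m\,Q_j\,b\,d\gamma .$$
Thus $Q_jb$ has finitely many nonzero Hermite coefficients, so it is a polynomial. It follows that $b$ agrees almost everywhere with a rational function whose poles can only be real. Since $b$ is bounded, it has no poles and is constant.

This holds for all $n$. Lemma 2, applied to $v(x_j,\cdot)-v(x_j',\cdot)$ for almost every pair $(x_j,x_j')$, shows that $v$ is free of $x_j$.

Now let $r_j\to1$. The covariance matrix of $X_{-j}$ tends to the nonsingular matrix of the tree in which the children of $j$ are attached directly to $i$. The laws therefore converge in total variation. So $v$ satisfies the hypothesis on the smaller tree, and $v=0$. ∎

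*Part (b).* The covariance is analytic in $(t,\Theta)$. Suppose it vanishes identically; we show that $F$ is free of $x_i$. The shift identity
$$\mathrm E\,F(X+t\mathbf e_i)=\mathrm E\big\{F(X)\exp(t\theta_{ii}Z_i-t^2\theta_{ii}/2)\big\}\tag{6}$$
shows that its left side is constant in $t$ for every $r$. Put
$$\tilde F(t,x_{-i})=\int F(t+u,x_{-i})\,d\gamma(u),\qquad U=\partial_t\tilde F,\qquad u_n(t)=\int U(t,\cdot)P_n\,d\gamma .$$
Each of these functions is bounded.

Integrating $F(t+u,x_{-i})$ against $\mathrm{He}_m(u)\,d\gamma(u)$ gives $\partial_t^m\tilde F$. Also, $\int\mathrm{He}_m(u+z)\,d\gamma(u)=z^m$. Hence the coefficient of $r^n/n!$ on the left of (6) is $q_n(\partial_t)\int\tilde F(t,\cdot)P_n\,d\gamma$. Differentiating in $t$ gives
$$q_n(\partial_t)\,u_n=0 .$$
The polynomial $q_n$ is nonzero. A bounded solution of this equation is therefore a finite linear combination of functions $e^{\iota\omega t}$, with $\omega$ real and $q_n(\iota\omega)=0$.

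Fix a real $\omega$. Let $v_\omega$ be a weak-∗ limit point in $L^\infty(\gamma)$, as $T\to\infty$, of
$$\frac1{2T}\int_{-T}^TU(t,\cdot)\,e^{-\iota\omega t}\,dt .$$
For every $n$, the integral $\int v_\omega P_n\,d\gamma$ is the coefficient of $e^{\iota\omega t}$ in $u_n$. It thus vanishes unless $q_n(\iota\omega)=0$. For $\omega\ne0$, Lemma 3 gives $v_\omega=0$. Also $v_0=0$, because $U$ is the derivative of a bounded function.

So every $u_n$ is zero, and Lemma 2 gives $U=0$ almost everywhere. Gaussian convolution is injective on bounded functions, so $F$ is free of $x_i$.

*Part (a).* For each $i\in\mathcal A$, apply (b) to a Borel set witnessing $i\in\mathcal A$. By Fubini's theorem, $Y$ and $Z_i$ are dependent for almost every $\Theta$. The other implication was noted in Section 2.1.

*Part (c).* Choose a nonzero $g\in C_c^\infty(\mathbb R)$ with $|g|\le1/2$ that is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $K$. Let $P(Y=1\mid X)=1/2+g(X_i)$. On $\mathcal R(G)$ the variable $X_i$ is standard normal. So $M_k$ is a multiple of $\int g^{(k)}d\gamma=\int g\,\mathrm{He}_k\,d\gamma$, which is zero for $k\le K$. ∎

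### A.4 Proof of Proposition 1

Let $R$ be the correlation matrix of $X_B$ and $\varphi_R$ its density. By (4), $\theta_{ii}\nu^{(1)}_{hi}=\int F(-\partial_i)\varphi_R$, which is analytic in $R$. Plackett's (1954) identity states that $\partial\varphi_R/\partial R_{jl}=\partial_j\partial_l\varphi_R$ for $j<l$.

The derivative of multi-order $m=(m_{jl})_{j<l}$ at $R=I$ is therefore $\hat F(n(m)+\mathbf e_i)$, where $n(m)$ is the degree sequence of the multigraph $m$. The degree sequences of loopless multigraphs are exactly the $n$ in the statement (Hakimi, 1962). This proves sufficiency. It also proves necessity for a clique, where every $R$ occurs.

In the other case, take a spanning tree of the given component, attach the vertices of $B$ as leaves, and make all remaining variables independent. Let the correlations along the inner edges tend to one. In the limit $R_{jl}=a_ja_l$ for $j\neq l$, with arbitrary $a\in(-1,1)^B$. The Taylor coefficient of $a^n$ is
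$$\hat F(n+\mathbf e_i)\sum_{m:\,n(m)=n}1/m!\,,$$
and the sum is positive for each $n$ in the statement. ∎

### A.5 Proof of Theorem 4

We need a standard estimate of Jensen type.

**Lemma 4.** *Let $u$ be holomorphic with $|u|\le1$ on $|z|<R$, and let $u(0)\ne0$. For $0<\rho\le R/2$,*
$$\frac1\rho\int_0^\rho\log|u(t)|\,dt\ge12\log|u(0)|.$$

*Proof.* Take $R=1$. By Blaschke factorization, $-\log|u|$ is a nonnegative harmonic function plus the terms $g_a(z)=\log|(1-\bar az)/(z-a)|$, one for each zero $a$. On $[0,\rho]$, Harnack's inequality bounds the harmonic function by three times its value at zero. It also bounds $g_a$ by $5g_a(0)$ when $|a|\ge3/4$.

Let $|a|<3/4$. The mean of $\log(|a|/|t-a|)$ over $[0,\rho]$ is at most $\log2$ if $|a|\ge2\rho$. Otherwise it is at most $\log(2\rho)+1+\log(2/\rho)$. So the mean of $g_a$ is at most $g_a(0)+1+\log8$. This is at most $12g_a(0)$, since $g_a(0)\ge\log(4/3)$. Summing these bounds proves the lemma. ∎

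*Step 1: a bound free of the dimension.* Fix $D$ and $W$, and let $g(z)=D_{ii}^k\nu^{(k)}_{hi}$ at $\Theta=D-zW$. By (4),
$$g(z)=\int F_h^0\,(-\partial_i)^kw_{\Lambda(z)}\Big/\int w_{\Lambda(z)},\qquad\Lambda(z)=\Theta_{BB}-\Theta_{BB^c}\Theta_{B^cB^c}^{-1}\Theta_{B^cB},$$
with integrals over $\mathbb R^s$. Let $R=1/(3\Delta)$. For complex $|z|\le R$ we have $\|zW\|\le1/3$, and hence
$$\|\Lambda(z)-D_{BB}\|\le\tfrac13+\tfrac19\cdot\tfrac32=\tfrac12 .$$
Thus $\operatorname{Re}\Lambda\succeq I/2$ and $\|\Lambda\|\le5/2$. The denominator has modulus $(2\pi)^{s/2}|\det\Lambda|^{-1/2}$. So $g$ extends holomorphically to this disc, with $|g|\le M$ for a constant $M\geq1$ depending only on $s$.

*Step 2: the order of vanishing.* We expand over multigraphs, as in the random current expansion of the Ising model (Aizenman, 1982). Let $\varphi_D$ be the $N(0,D^{-1})$ density. Up to a normalizing factor $1+O(z)$, the Taylor series of $g$ is
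$$\sum_{m\in\mathbb N_0^E}z^{|m|}\frac{W^m}{m!}\,c_m(D),\qquad c_m(D)=\langle\partial_i^kF,\ x^{n(m)}\varphi_D\rangle ,$$
where $n(m)$ is the degree sequence of $m$.

Let $T$ be the set of vertices of odd degree in $m$. By symmetry, $c_m=0$ unless $T\subset B$. In that case only $F_{h,S}$ contributes, where $S=T\triangle\{i\}$ for $k=1$ and $S=T$ for $k=2$. The edges of odd multiplicity form a $T$-join. So $c_m\not\equiv0$ requires at least $\tau$ such edges.

If $\tau=\infty$, this gives $g=0$. Otherwise $g(z)=P(W)z^\tau+O(z^{\tau+1})$, where
$$P(W)=\sum_{m\in\{0,1\}^E,\ |m|=\tau}c_m(D)\,W^m .$$
By the maximum principle, $u(z)=g(z)(R/z)^\tau/M$ satisfies $|u|\le1$ on the disc. This gives the first bound in (2).

*Step 3: the leading coefficient.* Choose $S$ attaining $\tau$, and let $m$ be a smallest join for the corresponding set $T$. Put $n=n(m)$. Its entries outside $B$ are even, and $\sum_jn_j=2\tau$. Integrating out the coordinates outside $B$ therefore gives
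$$|c_m(D)|\ge2^{-\tau}|\psi(D_{BB})|,\qquad\psi(D_{BB})=\langle x_B^{n_B}\,\partial_i^kF_{h,S},\ \varphi_{D_{BB}}\rangle .$$

The distribution $x_B^{n_B}\partial_i^kF_{h,S}$ is even in every coordinate. If $\psi\equiv0$, Lemma 1 for the graph without edges shows that $\partial_i^kF_{h,S}=0$ on $\Omega$. By (∗) and continuity, $F_{h,S}$ would be free of $x_i$, contrary to its choice.

So $\psi$ is a nonzero real analytic function. By the Weierstrass preparation theorem, $\log|\psi|$ is locally integrable. Given $F^0_h$ and $\Delta$, only finitely many functions $\psi$ can occur, since $n_j\le\Delta$. Hence
$$\mathrm E\log|c_m(D)|\ge-C-\tau\log2 .$$

Because $W_e$ has density at most one, for real $a,b$ we have
$$\mathrm E\log|aW_e+b|\ge\log|a|+\int_{-1/2}^{1/2}\log|w|\,dw\ge\log|a|-2 .$$
Apply this conditionally to each edge of $m$ in turn. Each application replaces the multilinear polynomial by its derivative in that edge weight, and after $\tau$ steps only $c_m(D)$ remains. Thus $\mathrm E\log|P(W)|\ge\mathrm E\log|c_m(D)|-2\tau$. Since $u(0)=P(W)R^\tau/M$, we get $\mathrm E\log|u(0)|\ge-C(\tau+1)$.

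*Step 4: conclusion.* Lemma 4 and $|u|\le1$ give $\mathrm E\big|\log|u(t)|\big|\le12C(\tau+1)$. Finally,
$$\log|\nu^{(k)}_{hi}|-\tau\log\rho=\log(M/D_{ii}^k)+\tau\log(3\Delta)+\tau\log(t/\rho)+\log|u(t)|,$$
and $\mathrm E|\log(t/\rho)|=1$. The second bound in (2) follows. ∎

### A.6 Proof of Corollary 2

The eigenvalues of $\Theta$ lie in $[5/6,13/6]$. Taking $C_2\geq 1$ ensures $\lambda_n\le1$. Condition on $\Theta$ and on estimates satisfying the stated bound. Each $\hat Z_i=X_i-\hat\zeta_i^\top X_{-i}$ is then centered Gaussian with bounded variance, and $\mathrm E|\hat Z_i^k-Z_i^k|\le C\lambda_n$ for $k\le2$.

Apply Bernstein's inequality to the sample means of $\hat Z_i^k$, the slice indicators and their products. A union bound gives
$$\max_{h,i,\,k\le2}|\hat\nu^{(k)}_{hi}-\nu^{(k)}_{hi}|\le C_1\lambda_n$$
with conditional probability at least $1-\eta$. On this event no variable outside $\mathcal A_{\mathcal H}$ is selected.

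Next apply Theorem 4 and Markov's inequality to each of the at most $s$ active variables. With probability at least $1-\eta$,
$$\min_{i\in\mathcal A_{\mathcal H}}\ \max_{h,\,k\le2}|\nu^{(k)}_{hi}|\ge\rho^{\tau^*}\exp\{-Cs(\tau^*+1)/\eta\}.$$
For $C_2$ large enough, the right side exceeds $2C_1\lambda_n$, so every active variable is selected. ∎
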